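# On the Convergence of the Regularized Generalized Gauss-Newton Algorithm from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the complexity bound of Roulet, Fazel, Srinivasa and Harchaoui for the regularized generalized Gauss-Newton algorithm. The images of the iterates under the inner function satisfy an inexact proximal point inequality for the outer function. This inequality yields both the global bound and the quadratic phase, with the original constants, without a descent lemma for the composite objective and without self-concordance. We also correct a misprint in the regularization of the original statement.

**Keywords:** Generalized Gauss-Newton, Global Convergence, Inexact Proximal Point

## 1. Introduction

We study the problem

$$\min_{w\in\mathbb{R}^p}\{f(w):=h(g(w))\},\tag{1}$$

where $h:\mathbb{R}^q\to\mathbb{R}$ is strongly convex and $g:\mathbb{R}^p\to\mathbb{R}^q$ is smooth. Nonlinear least squares and discrete time control with state costs are typical instances. Write $\nabla g(w)\in\mathbb{R}^{p\times q}$ for the transposed Jacobian and $x_k=g(w_k)$. The Regularized Generalized Gauss-Newton (RGGN) algorithm is

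$$w_{k+1}=w_k-\big(\nabla g(w_k)\nabla^2h(x_k)\nabla g(w_k)^\top+\nu_k\mathrm{I}\big)^{-1}\nabla g(w_k)\nabla h(x_k).\tag{2}$$

If $\nabla h(x_k)=0$, then $w_k$ is optimal and we keep the sequence constant. All norms are Euclidean or operator norms. The Jacobians are assumed uniformly surjective, that is, for some $\sigma_g>0$,

$$\|\nabla g(w)\lambda\|\ge\sigma_g\|\lambda\|\qquad\text{for all }w\in\mathbb{R}^p,\ \lambda\in\mathbb{R}^q.\tag{3}$$

Under (3), Roulet, Fazel, Srinivasa and Harchaoui [5, Theorem 1] bound the number of iterations from any starting point and give an explicit objective gap below which convergence is quadratic. Their proof joins two separate analyses: a global one based on an upper model of $f$, and a local one based on the Newton decrement of a self-concordant function.

We replace both by one inequality. Sec. 2 explains the argument and states the theorem, and Sec. 3 compares it with earlier work. The Appendix contains the complete proof, which uses only Taylor's formula and textbook inequalities for smooth strongly convex functions.

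## 2. Convergence Analysis

**RGGN steps as inexact proximal steps.** Rescale the variables so that $\sigma_g=1$ and $h$ is $1$-strongly convex with $\rho_h$-Lipschitz gradients. Lemma 2 shows that, for the regularization of [5],

$$\nabla h(x_{k+1})^\top(x_k-x_{k+1})\ \ge\ \frac{\|\nabla h(x_{k+1})\|^2}{2\nu_k}.\tag{4}$$

An exact proximal step on $h$, for which $\nabla h(x_{k+1})=\nu_k(x_k-x_{k+1})$, satisfies (4) with a factor $2$ to spare. The inner function does not appear in (4), so the rest of the analysis concerns only the convex function $h$.

Let $\delta_k=f(w_k)-\min h$. The decrease $\delta_k-\delta_{k+1}$ is the left side of (4) plus a Bregman divergence of $h$. This divergence has two standard lower bounds, one from smoothness and one from strong convexity. They give, respectively,

$$\delta_k-\delta_{k+1}\ge\frac{\|\nabla h(x_k)\|^2}{2(\rho_h+\nu_k)}\qquad\text{and}\qquad\delta_{k+1}\le\Big(\frac{2\nu_k}{1+2\nu_k}\Big)^2\delta_k.$$

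The first integrates to the global bound. The second is quadratic convergence, because $\nu_k=O(\sqrt{\delta_k})$.

**Theorem 1** *Let $h$ be $\mu_h$-strongly convex with $L_h$-Lipschitz gradients and $M_h$-Lipschitz Hessians. Let $g$ be $\ell_g$-Lipschitz with $L_g$-Lipschitz gradients, $L_g>0$, and assume (3). Set*

$$\rho_h=\frac{L_h}{\mu_h},\quad\rho_g=\frac{\ell_g}{\sigma_g},\quad\theta_g=\frac{L_g}{\sigma_g^2\sqrt{\mu_h}},\quad\theta_h=\frac{M_h}{2\mu_h^{3/2}},\quad\alpha=4\rho_g^2\rho_h\Big(1+\frac{M_h\ell_g^2}{3L_gL_h}\Big),$$

$$\mathfrak d=\frac{1}{32\rho_h\big(\theta_h(1+\sqrt{\rho_h}\rho_g^3/3)+\sqrt{\rho_h}\theta_g(1+\rho_g\rho_h)\big)^2}.$$

*Fix $c\ge1$ and run (2) with*

$$\nu_k=\left(1+\frac{c\,\alpha}{2\big(\rho_g+\theta_g\|\nabla h(x_k)\|/\sqrt{\mu_h}\big)}\right)L_g\|\nabla h(x_k)\|.\tag{5}$$

*(i) The gaps $\delta_k$ are nonincreasing. For $0<\varepsilon\le\delta_0$, we have $\delta_N\le\varepsilon$ for every integer $N\ge k_c(\delta_0,\varepsilon)$, where*

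$$k_c(\delta_0,\varepsilon):=4\theta_g\big(\sqrt{\delta_0}-\sqrt\varepsilon\big)+2\rho_h\ln\Big(\frac{\delta_0}{\varepsilon}\Big)+2c\,\alpha\ln\left(\frac{\theta_g\sqrt{\delta_0}+\rho_g}{\theta_g\sqrt\varepsilon+\rho_g}\right).\tag{6}$$

*In particular $\inf f=\min h$, so $\delta_k$ is the optimality gap of (1).*

*(ii) Let $\mathfrak d_c=\mathfrak d/c^2$. If $\delta_k\le\mathfrak d_c$, then*

$$\delta_{k+1}\le\min\big\{4\delta_k/9,\ 4\delta_k^2/\mathfrak d_c\big\}.\tag{7}$$

*Any accuracy $0<\varepsilon\le\mathfrak d_c$ is reached within*

$$\big\lceil k_c(\delta_0,\mathfrak d_c)\big\rceil+3+\big\lceil\log_2\ln(e\,\mathfrak d_c/\varepsilon)\big\rceil\tag{8}$$

*iterations, the first term being omitted if $\delta_0\le\mathfrak d_c$.*

**Relation to the original statement.** For $c=1$, the bound (6) and the gap $\mathfrak d$ are exactly those of [5, Theorem 1]. The hypotheses are the same, except that we do not assume that $f$ has a minimizer. Besides rounding iteration counts up to integers, the printed statement needs two corrections. Appendix C shows that it is false without either one.

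First, the regularization displayed in [5, Eq. (6)] is (5) with $c=\rho_g$. This appears to be a misprint, since the regularization derived at the end of the proof of [5, Lemma 10], from which the constants in [5] are computed, is (5) with $c=1$. The parameter $c$ lets us cover both choices.

Second, the term $\ln\ln(\varepsilon^{-1})$ in that statement must be read as $O(\ln\ln\varepsilon^{-1})$, which is what its proof concludes. The bound (8) makes this term explicit, with the best possible leading coefficient.

## 3. Comparisons to Previous Work

**The original proof.** The global part of [5] bounds the error of the Gauss-Newton model of $f$, estimates the step by matrix factorizations, and solves a quadratic inequality in $\nu$ to obtain sufficient decrease (Lemmas 9 to 11 and the proof of Theorem 2 there). The local part starts afresh in Hessian norms. It uses a second step estimate and self-concordance to compare Newton decrements at different points (Theorem 5 and Lemmas 12 and 13). The constants of the two parts are then matched. The longer treatment in [6] follows the same route.

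Our proof has one step estimate and one expansion of $\nabla h$, both in the Euclidean norm, and they serve all phases. Since (4) holds everywhere, no neighborhood conditions have to be checked. We keep from [5] the device of counting iterations by an integral. The heavier tools of [5] also give results for gradient dominated or self-concordant outer functions and for a line-search. These lie outside its main theorem and we do not reprove them.

**Gradient regularization of Newton's method.** When $g$ is the identity, inequality (4), its proof by squaring a Taylor estimate, and the accompanying step bound appear in Doikov, Mishchenko and Nesterov [1, Lemma 1 and Theorem 1]. We borrow this technique. Conditions of this kind go back to relative error criteria for proximal methods, such as that of Solodov and Svaiter [8]. Semenov, Jaggi and Doikov [7] analyze gradient regularization with approximate Hessians, including Gauss-Newton matrices, in terms of $\nabla f$ in the variable $w$. Our observation is that the inequality survives the passage through the nonlinear map $g$ to the variable $x$, where the objective is convex, and that it then implies all of Theorem 1.

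**Other Gauss-Newton methods.** Global and local rates under (3) were obtained by Nesterov [3] for a method based on the unsquared residual norm. Yudin and Gasnikov [9] recently proved upper and lower bounds for nonlinear systems, covering Levenberg-Marquardt steps damped by the residual norm. Marumo, Okuno and Takeda [2] treat smooth convex outer functions, but keep $h$ itself in the subproblem. These works do not analyze the iteration (2) for a general strongly convex $h$.

## References

[1] Nikita Doikov, Konstantin Mishchenko, and Yurii Nesterov. Super-universal regularized Newton method. *arXiv:2208.05888*, 2022.

[2] Naoki Marumo, Takayuki Okuno, and Akiko Takeda. Accelerated-gradient-based generalized Levenberg-Marquardt method with oracle complexity bound and local quadratic convergence. *arXiv:2204.12016*, 2022.

[3] Yurii Nesterov. Modified Gauss-Newton scheme with worst case guarantees for global performance. *Optimization Methods and Software*, 22(3):469–483, 2007.

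[4] Yurii Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[5] Vincent Roulet, Maryam Fazel, Siddhartha Srinivasa, and Zaid Harchaoui. On the global convergence of the regularized generalized Gauss-Newton algorithm. NeurIPS workshop paper, 2022.

[6] Vincent Roulet, Siddhartha Srinivasa, Maryam Fazel, and Zaid Harchaoui. On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control. *Journal of Machine Learning Research*, 26(107):1–85, 2025. *arXiv:2204.02322*.

[7] Andrei Semenov, Martin Jaggi, and Nikita Doikov. Gradient-normalized smoothness for optimization with approximate Hessians. *arXiv:2506.13710*, 2025.

[8] Mikhail Solodov and Benar Svaiter. A hybrid projection-proximal point algorithm. *Journal of Convex Analysis*, 6(1):59–70, 1999.

[9] Nikita Yudin and Alexander Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. *arXiv:2612.00355*, 2026.

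## Appendix

Appendix A derives Theorem 1 from (4). Appendix B proves (4). Appendix C, which is not needed for the proof, justifies the two corrections made in Sec. 2.

## Appendix A. Convergence Analysis Proofs

**Normalization.** Replace $h$ by $x\mapsto h(x/\sqrt{\mu_h})$ and $g$ by $w\mapsto\sqrt{\mu_h}\,g(w/(\sigma_g\sqrt{\mu_h}))$. Accordingly, replace $w_k$ by $\sigma_g\sqrt{\mu_h}\,w_k$ and $\nu_k$ by $\nu_k/(\sigma_g^2\mu_h)$. This preserves (2), (5), the gaps $\delta_k$ and the constants $\rho_h,\rho_g,\theta_g,\theta_h,\alpha$. We may therefore assume

$$\mu_h=\sigma_g=1,\qquad L_h=\rho_h,\qquad M_h=2\theta_h,\qquad\ell_g=\rho_g,\qquad L_g=\theta_g.\tag{9}$$

With $r_k=\|\nabla h(x_k)\|$, the rule (5) becomes $\nu_k=\nu(r_k)$, where

$$\nu(r)=\theta_gr+cA\,\frac{\rho_gr}{\rho_g+\theta_gr},\qquad A:=\frac{\alpha\theta_g}{2\rho_g}=2\rho_g\rho_h\theta_g+\frac43\rho_g^3\theta_h.\tag{10}$$

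Since $h$ is $1$-strongly convex with $\rho_h$-Lipschitz gradients, we have the standard inequalities [4, Section 2.1]

$$h(x)-h(y)\ge\nabla h(y)^\top(x-y)+\max\left\{\frac{\|\nabla h(x)-\nabla h(y)\|^2}{2\rho_h},\ \frac{\|x-y\|^2}{2}\right\},\tag{11}$$

$$2\delta_k\le r_k^2\le2\rho_h\delta_k.\tag{12}$$

Only steps with $r_k>0$ need to be considered, and these satisfy (4) by Lemma 2.

### A.1. Global Convergence

**Proof of Theorem 1(i).** Apply (11) to $x=x_k$ and $y=x_{k+1}$, keeping the first term of the maximum. By (4) and the Cauchy-Schwarz inequality,

$$\delta_k-\delta_{k+1}\ge\frac{r_{k+1}^2}{2\nu_k}+\frac{(r_k-r_{k+1})^2}{2\rho_h}\ge\frac{r_k^2}{2(\rho_h+\nu_k)}=\frac1{\varphi(r_k^2)},$$

where

$$\varphi(\delta):=\frac{2(\rho_h+\nu(\sqrt\delta))}{\delta}=\frac{2\rho_h}{\delta}+\frac{2\theta_g}{\sqrt\delta}+\frac{c\,\alpha\theta_g}{\sqrt\delta(\rho_g+\theta_g\sqrt\delta)}=\frac{\partial}{\partial\delta}k_c(\delta,\varepsilon).$$

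The function $\varphi$ is decreasing and $r_k^2\ge\delta_k$, so $\int_{\delta_{k+1}}^{\delta_k}\varphi\ge(\delta_k-\delta_{k+1})\varphi(r_k^2)\ge1$. If $\delta_N>\varepsilon$, summing over $k<N$ gives

$$N\le\int_{\delta_N}^{\delta_0}\varphi<\int_\varepsilon^{\delta_0}\varphi=k_c(\delta_0,\varepsilon).\qquad\blacksquare$$

### A.2. Local Convergence and Total Complexity

**Proof of Theorem 1(ii).** Inequality (4) implies $\|x_k-x_{k+1}\|\ge r_{k+1}/(2\nu_k)$. Now keep the second term of the maximum in (11). Using (4) and $r_{k+1}^2\ge2\delta_{k+1}$, we get

$$\delta_k\ge\delta_{k+1}+\frac{r_{k+1}^2}{2\nu_k}+\frac{r_{k+1}^2}{8\nu_k^2}\ge\Big(1+\frac1{2\nu_k}\Big)^2\delta_{k+1}.\tag{13}$$

Since $\rho_h\ge1$, a termwise comparison gives

$$\theta_g+A\le4\big(\theta_h(1+\sqrt{\rho_h}\rho_g^3/3)+\sqrt{\rho_h}\theta_g(1+\rho_g\rho_h)\big)=(2\rho_h\mathfrak d)^{-1/2}.$$

Hence $\nu_k\le c(\theta_g+A)r_k\le\sqrt{\delta_k/\mathfrak d_c}$ by (10) and (12). If $\delta_k\le\mathfrak d_c$, then $\nu_k\le1$, and (13) gives $\delta_{k+1}\le\min\{4/9,\,4\nu_k^2\}\,\delta_k$. This proves (7).

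By (i), the gap is at most $\mathfrak d_c$ after the number of steps given by the first term of (8). By (7), three more steps bring $4\delta_k/\mathfrak d_c$ down to at most $4(4/9)^3<1/e$, and each further step at least squares this quantity. After $j$ further steps the gap is thus at most $\mathfrak d_c\exp(-2^j)$, which proves (8). $\blacksquare$

## Appendix B. Helper Lemma

Lemma 2 is the only place where the properties of $g$ and the Lipschitz continuity of $\nabla^2h$ are used.

**Lemma 2** *Under the assumptions of Theorem 1 and the normalization (9), every step with $r_k>0$ satisfies (4).*

**Proof** Drop the index $k$ and write $+$ for $k+1$. Let $G=\nabla g(w)$, $H=\nabla^2h(x)$, $a=\nabla h(x)$ and $a_+=\nabla h(x_+)$. Let $v=w_+-w$, which is nonzero by (3), and let $u=G^\top v$. The update (2) reads

$$\nu v+G(a+Hu)=0.\tag{14}$$

*Length of the step.* By (14), $v=G\lambda$ for some $\lambda$, and $\|\lambda\|\le\|v\|$ by (3). Thus $\|v\|^2=\lambda^\top u\le\|v\|\|u\|$, so that $\|v\|\le\|u\|\le\rho_g\|v\|$. Taking the inner product of (14) with $v$ gives

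$$r\|u\|\ge-a^\top u=u^\top Hu+\nu\|v\|^2\ge(1+\nu/\rho_g)\|u\|\|v\|.$$

As $\nu\ge\theta_gr$, we get $\|v\|\le\rho_gr/(\rho_g+\theta_gr)$. By (10) and $c\ge1$,

$$\nu\ge\theta_gr+A\|v\|.\tag{15}$$

*The new gradient.* By Taylor's formula, $x_+=x+u+\xi$ with $\|\xi\|\le\theta_g\|v\|^2/2$. Comparing both $a_+$ and $a+Hu$ with $\nabla h(x+u)$ gives $\|a_+-a-Hu\|\le\rho_h\|\xi\|+\theta_h\|u\|^2$. By (14),

$$\|\nu v+Ga_+\|=\|G(a_+-a-Hu)\|\le\eta\|v\|,\qquad\eta:=\big(\tfrac12\rho_g\rho_h\theta_g+\rho_g^3\theta_h\big)\|v\|.\tag{16}$$

The Lipschitz continuity of $\nabla h$ and $g$ gives $r_+\le r+\rho_h\rho_g\|v\|$. Hence, by (15),

$$\eta+\theta_gr_+\le\theta_gr+\tfrac34A\|v\|\le\nu.\tag{17}$$

*Conclusion.* Square (16), and use $\|Ga_+\|\ge r_+$ and $\eta\le\nu$, to get

$$\nu^2\|v\|^2+2\nu\,a_+^\top u+r_+^2\le\nu\eta\|v\|^2.$$

Adding $2\nu\,a_+^\top\xi\le\nu\theta_gr_+\|v\|^2$ and using (17), we obtain

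$$2\nu\,a_+^\top(x_+-x)+r_+^2\le\nu(\eta+\theta_gr_+-\nu)\|v\|^2\le0,$$

which is (4). $\blacksquare$

## Appendix C. An Illustrative Example

Fix $\rho\ge7$. On $\mathbb{R}^2$, take $h(x)=\|x\|^2/2$ and $g(s,t)=(s,\gamma(t))$, where

$$\gamma(t)=\frac{\rho+1}{2}\,t+\frac{(\rho-1)^2}{4}\sin\Big(\frac{2t}{\rho-1}\Big).$$

The derivative $\gamma'$ has range $[1,\rho]$, and $\max|\gamma''|=1$. The exact constants are therefore $\mu_h=L_h=\sigma_g=L_g=1$, $M_h=0$ and $\ell_g=\rho$, so $\rho_g=\rho$ and $\alpha=4\rho^2$. From $w_0=(2,0)$, the iterates are $w_k=(r_k,0)$, with $\delta_k=r_k^2/2$ and

$$r_{k+1}=\frac{\nu_k}{1+\nu_k}\,r_k,\qquad\nu_k=r_k+\frac{2c\rho^2r_k}{\rho+r_k}.$$

**The factor $c$ in (6) is necessary.** Since $r_k\le2\le\rho$, we have $r_k-r_{k+1}\le r_k/\nu_k\le1/(c\rho)$. Going from $\delta_0=2$ to $\varepsilon=1/2$ thus takes at least $c\rho$ iterations. On the other hand,

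$$k_c(2,1/2)\le2\sqrt2+2\ln4+4\sqrt2\,c\rho<6+6c\rho,$$

so (6) is sharp here up to a factor $7$, for every $c\ge1$. With the regularization printed in [5], namely $c=\rho$, at least $\rho^2$ iterations are needed. The bound printed there is $k_1(2,1/2)<6+6\rho\le\rho^2-1$, so it fails even after rounding up.

**The base $2$ in (8) is necessary.** Since $\nu_k\ge r_k$, we have $1+1/r_{k+1}\le(1+1/r_k)^2$, and so $1/r_k\le(3/2)^{2^k}$. As $\varepsilon\to0$, reaching accuracy $\varepsilon$ takes at least $\log_2\ln(\varepsilon^{-1})-O(1)$ iterations. This matches (8), and it eventually exceeds $\ln\ln(\varepsilon^{-1})$ plus any constant.
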